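# The cost of a partial giant component in unlabeled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many sparse networks, a giant component rich in cycles contains some but not all of the nodes. Labeled maximum-entropy models reproduce this easily. Can their unlabeled versions? We consider Gibbs distributions on unlabeled graphs with $n$ nodes whose weights depend arbitrarily on degrees and degree correlations up to a fixed distance. We prove that, for all weights, the bounded-degree graphs with at least $xn$ excess links and no component larger than $sn$ have total probability at most $s^{xn+o(n)}$. The same bound holds for arbitrary statistics of fixed range on graphs with few short cycles. The exponent is attained for every $0<s<1$ and $x>0$, and the bound fails if degrees may grow logarithmically. For the unlabeled soft configuration model with even $n$, we replace the degree bound by a $k\log k$ moment condition, which covers power laws with exponent above 2, and find the entropy up to $o(n)$. If its degree distribution $p$ has mass above degree 2, then with limiting probability $p_0+p_1$ almost all nodes lie in components of size at most two, and otherwise almost all lie in one component.

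## I. Introduction

Sparse networks are rarely connected. The familiar picture is a giant component with many cycles, surrounded by small components that hold a finite fraction of the nodes. This picture appears in Erdős–Rényi (ER) graphs, in the configuration model (CM) [1], and in the maximum-entropy model with a given expected degree distribution [2]. All these models are labeled.

Paton *et al.* [3] argued that null models of network structure should maximize entropy over *unlabeled* graphs. They defined unlabeled canonical versions of ER and the CM, and pointed out that every exchangeable model has an unlabeled counterpart with the same sufficient statistics. How far can this program go? In particular, can some choice of local statistics and parameters produce the familiar picture?

Little is known beyond ER. In sparse unlabeled microcanonical ER graphs, almost all nodes are isolated [4]. Evnin and Krioukov [5] found that the canonical version has a first-order transition and no percolation transition, and asked whether similar phenomena occur in the CM. Results on unlabeled graphs with given degrees [6,7] concern sequences for which symmetries are negligible, and Ref. [8] studies when symmetries appear. One could therefore hope that the ER pathology comes from having a single constraint, and that more constraints would cure it.

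Here we show that, in two broad classes of models, they do not. In Section II we define the models and explain the mechanism on an example.

In Section III we solve the unlabeled soft configuration model (SCM) of Ref. [3], for even $n$ and under a $k\log k$ moment condition. Nodes of degree at most 1 and nodes of degree at least 2 end up in *different samples*. For $p_k\propto k^{-5/2}$, $k\ge1$, about 75% of the samples are almost perfect matchings, and the rest are almost connected.

Our main result is in Section IV. For bounded degrees, it says that confining the giant component to a fraction $s$ of the nodes costs a factor of at least $1/s$ in probability per excess link. This holds for all models built on degree correlations of fixed range, and for all models of fixed range on graphs with few short cycles. The parameters may depend on $n$ in any way. We then construct models that attain the bound, and a model showing that the restriction on degrees cannot be dropped. Table I summarizes the consequences.

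| | ER | SCM | Tree-local, bounded degrees |
|---|---|---|---|
| Labeled | can be in $(0,1)$ | can be in $(0,1)$ | can be in $(0,1)$ |
| Unlabeled | $0$ [5] | $0$ or $1$ | $1$, unless the excess is $o(n)$ |

*Table I. The limiting fraction of nodes in the largest component of sparse canonical models. The last two unlabeled entries follow from Theorems 1 and 2, under their assumptions.*

That nonconcave entropy leads to phase mixtures is a general principle [9], applied to unlabeled ER in Ref. [5]. We also borrow the counting of symmetries from Refs. [6,7], and the rewiring of typed links from Bordenave and Caputo [10]. The new step is a rescaling of parts of a graph that preserves all the statistics exactly in expectation, so that the parameters cancel however large they are.

**Notations and conventions.** Graphs are simple unless called multigraphs, and $\mathcal U_n$ is the set of unlabeled graphs with $n$ nodes. Logarithms are natural, and $0\log0=0$. The letter $C$ denotes constants that may change from line to line. "Polylog" means bounded by a fixed power of $\log n$.

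## II. Labeled vs. unlabeled percolation

Consider a model that allows only degrees 0 and 3, with a tunable weight for each node of degree 3. Let $s$ be the fraction of these nodes. Almost all unlabeled cubic graphs are asymmetric [6], so Stirling's formula gives the log-probability of $s$, per node and up to terms affine in $s$, as

$$
\tfrac12 s\log s\quad\text{(unlabeled)},\qquad \tfrac12 s\log s-(1-s)\log(1-s)\quad\text{(labeled)}.
$$

The weight changes only the affine terms. The first function is convex, so its maximum is always at $s=0$ or $s=1$. The second has slope $-\infty$ at $s=1$, so for large weights its maximum is strictly between 0 and 1. The partial giant component is stabilized by the entropy of distributing the labels.

To state the general version, define the *excess* of a graph as

$$
\chi(U)=\sum_{\text{components}}\max(\text{links}-\text{nodes},\,0).
$$

Any graph with average degree $\bar k$ has $\chi\ge(\bar k/2-1)n$. The *core* is what remains after repeatedly deleting nodes of degree at most 1. Its nodes of core degree $d\ge3$ are the *branch nodes*, and $\chi$ is the sum of $d/2-1$ over them.

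Let $B_r(v)$ be the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$. A *local model* of range $r$ is a distribution on $\mathcal U_n$ of the form

$$
P(U)=\frac1Z\prod_{v\in U}w\big(B_r(v)\big). \tag{1}
$$

The function $w\ge0$ is arbitrary, subject to $Z>0$, and may depend on $n$. This class contains all unlabeled exponential random graphs whose statistics are counts of connected subgraphs of bounded size.

Define colors recursively: $c_0(v)$ is the same for all nodes, and $c_{i+1}(v)$ is the multiset of the colors $c_i$ of the neighbors of $v$. Thus $c_1$ is the degree, and $c_2$ lists the degrees of the neighbors. A *tree-local model* of range $r$ is defined by (1) with $c_r(v)$ in place of $B_r(v)$. Examples are the unlabeled canonical ER model, the SCM, and the model with a given expected joint degree matrix.

We use two standard facts about these colors (cf. Refs. [10,11]).

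- The color $c_r(v)$ determines $c_i(v)$ for $i<r$. It also determines the tree of nonbacktracking walks of length at most $r$ from $v$: at each step, remove one copy of the parent's color from the multiset. So it determines $B_r(v)$ whenever this ball is a tree.
- Suppose the nodes of a graph carry tentative colors, and each node has the same color and the same multiset of neighboring colors as some node in some graph correctly colored by $c_r$. Then the tentative colors are the true colors $c_r$. Indeed, they give the correct $c_i$ for every $i\le r$, by induction on $i$.

## III. Configuration model

The unlabeled SCM is the distribution on $\mathcal U_n$ that maximizes entropy given that the expected number of nodes of degree $k$ is $np^{(n)}_k$ for all $k$ [3]. We take $n$ even. Then $k$-regular graphs exist for all $k<n$, so every distribution $p^{(n)}$ on $\{0,\dots,n-1\}$ is feasible.

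For a sequence $q$, put $\|q\|=\sum_k[1+k\log(1+k)]\,|q_k|$. For $q\ge0$, define

$$
\kappa(q)=\sum_{k\ge2}kq_k,\qquad g(q)=\sum_{k\ge2}\Big(\frac k2-1\Big)q_k,
$$

$$
F(q)=\frac{\kappa(q)}2\log\frac{\kappa(q)}e-\sum_{k\ge2}q_k\log\frac{q_k\,k!}{e}.
$$

The function $F$ is continuous in this norm, and $|F(q)|\le C(1+\|q\|)$ if $\sum_k q_k\le1$. It scales as

$$
F(uq)=uF(q)+g(q)\,u\log u. \tag{2}
$$

Finally, let $\phi_k(\theta)=\theta^{k/2}e^{-\theta/2}/k!$.

**Theorem 1.** *Let $n$ be even and $\|p^{(n)}-p\|\to0$, where $\|p\|<\infty$ and $g(p)>0$. Put $\tau=1-p_0-p_1$.*

*(a) The entropy of the unlabeled SCM is $S_U=g(p^{(n)})\,n\log n+\Phi(p)\,n+o(n)$, where*

$$
\Phi(p)=\sup_\mu\sum_{k\ge2}p_k\log\Big(\frac{e\tau}{p_k}\int\phi_k\,d\mu\Big)\ \ge\ F(p)+g(p)\log\frac1\tau, \tag{3}
$$

*and $\mu$ ranges over probability measures on $(0,\infty)$.*

*(b) Fix $0<\delta<1/2$. With probability tending to $1-\tau$, all but at most $\delta n$ nodes lie in components of size at most 2. With probability tending to $\tau$, all but at most $\delta n$ nodes lie in one component.*

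The assumptions hold for power laws with any exponent $\gamma>2$, truncated at any cutoff below $n$ that tends to infinity.

### A. Counting wirings up to symmetry

We begin with a lemma that is also needed in Section IV. Consider $O(n)$ half-links, which we call *ports*. Each port has a type, and each type has a conjugate type, possibly itself. A *wiring* is a perfect matching that joins only ports of conjugate types. Suppose there are $\mathcal M>0$ wirings, and every type that occurs has at least $n/\log^5n$ ports.

A conjugate pair of types that forms $m$ links contributes a factor $m!$ to $\mathcal M$, or $(2m-1)!!$ if the type is self-conjugate. Since $m(m-1)\cdots(m-j+1)\ge(m/e)^j$, a uniformly random wiring satisfies

$$
\Pr(j\text{ given pairs are all joined})\le\big(C\log^5n/n\big)^j. \tag{4}
$$

**Lemma 1.** *Fix $D$. Suppose some of the ports are grouped into cells of between 2 and $D$ ports, and no wiring joins two ports that both lie in two-port cells. Let $\Gamma$ be a group of type-preserving permutations of the ports that maps cells to cells and fixes all other ports. Then the wirings form at most $e^{o(n)}\mathcal M/|\Gamma|$ orbits.*

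*Proof.* By Burnside's lemma, we must show that the expected number of $\sigma\in\Gamma$ preserving a random wiring is $e^{o(n)}$. Suppose $\sigma$ moves $z>0$ ports, in $c$ cycles. Suppose these ports lie in $a$ cells, which $\sigma$ permutes in $b$ cycles. Then $z/D\le a\le z/2$.

We claim that if $\sigma$ preserves some wiring, then

$$
(a-b)-\frac{z-c}2\le-\frac z{24}. \tag{5}
$$

Consider one cycle of cells, containing $z'$ moved ports. If it is a single cell, these ports form at most $z'/2$ cycles, so it contributes at most $-z'/4$ to the left side. If it consists of $j\ge2$ cells with $k$ ports each, the ports form at most $k$ cycles, so it contributes at most $-(j-1)(k-2)/2$. This is zero for $k=2$ and at most $-z'/12$ for $k\ge3$. Moved ports are joined to moved ports, so at least half of them lie in cells with three or more ports. This proves (5).

An invariant matching joins a cycle of ports either to itself, in at most one way, or to another cycle, in at most $z$ ways. By induction on $c$, the moved ports have at most $(2\sqrt z)^c$ invariant matchings. Each has probability bounded by (4) with $j=z/2$.

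The number of permutations of $a$ objects with $b$ cycles is a coefficient of $y(y+1)\cdots(y+a-1)$, and is at most $2^aa^{a-b}$. Hence the number of $\sigma$ with given $z,a,b$ is at most

$$
\binom{Cn}{a}2^aa^{a-b}D!^{\,a}\le C^zn^az^{-b}.
$$

Since $a\le z/2$ and $z\le Cn$, we have $n^{a-z/2}\le C^zz^{a-z/2}$. By (5), these $\sigma$ therefore contribute at most $(C\log^5n)^zz^{-z/24}$ to the expectation. The sum over $z,a,b$ is at most $e^{\text{polylog}}$. ∎

### B. Microcanonical entropy

Let $\mathcal N_n(q)$ be the number of unlabeled graphs with exactly $nq_k$ nodes of degree $k$ for each $k$, where $\sum_kq_k\le1$.

**Lemma 2.** *(i) For all $q$, $\log\mathcal N_n(q)\le g(q)\,n\log n+Cn(1+\|q\|)$. For $k$-regular graphs on $n$ nodes, with $n$ even and $k<n$, also $\log\mathcal N_n(q)\ge g(q)\,n\log n-Cn\|q\|$.*

*(ii) If $q=q^{(n)}$ converges in norm and $\mathcal N_n(q)>0$, then*

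$$
\log\mathcal N_n(q)=g(q)\,n\log n+F(q)\,n+o(n). \tag{6}
$$

*Proof of the upper bounds.* There are at most $C^{n+m}\lfloor y\rfloor!$ graphs with at most $n$ nodes, $m$ links, and excess at most $y$. To see this, take a spanning forest and cut each other link into two ports. There are at most $C^{n+m}$ plane forests with ports. A tree with $2c>0$ ports can be closed up in $(2c-1)!!\le4^c(c-1)!$ ways, and the numbers $c-1$ add up to the excess.

Let $\ell$ be the number of leaves in components that contain a node of degree at least 3. Such a component with $\ell'$ leaves contributes less to $\chi$ than to $ng(q)$. The difference is $\ell'/2$ if it has a cycle, and $\ell'/2-1\ge\ell'/6$ if it is a tree. Hence $\chi\le ng(q)-\ell/6$.

Jensen's inequality gives $g\log g\le C(1+\|q\|)$, so the upper bound in (i) follows. It also follows that graphs with $\ell>n/\sqrt{\log n}$ are negligible in (ii).

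For the other graphs, fix $D\ge3$ and do the following.

1. Delete the isolated nodes, paths, and cycles. There are $e^{O(\sqrt n)}$ possibilities for what is deleted.
2. Identify the remaining leaves in pairs, creating nodes of degree 2. If one leaf is left over, attach a loop to it.
3. Replace each node of degree $k>D$ by a path of $k-2$ nodes of degree 3.

These steps change $ng$ by at most $1/2$. Steps 2 and 3 can be undone if we mark $o(n)$ nodes and at most $n\sum_{k>D}kq_k$ links. There are at most $e^{\eta_Dn+o(n)}$ such markings, where $\eta_D\to0$ as $D\to\infty$.

The resulting multigraph has, say, $n'_k$ nodes of degree $3\le k\le D$, and at most $n'_2=nq_2+\lceil n/\sqrt{\log n}\rceil$ nodes of degree 2. Suppressing the latter leaves a multigraph with $m'$ links. We count these by Lemma 1 with a single type. (If $2m'<n/\log^5n$, its conclusion is trivial because $|\Gamma|=e^{o(n)}$.) The suppressed nodes can be restored in at most $\binom{m'+n'_2}{m'}$ ways. So the number of multigraphs is at most

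$$
e^{o(n)}\frac{(2m'-1)!!}{\prod_{k\ge3}n'_k!\,k!^{n'_k}}\binom{m'+n'_2}{m'}
\le e^{o(n)}\frac{2^{m'+n'_2}(m'+n'_2)!}{\prod_{k\ge2}n'_k!\,k!^{n'_k}}.
$$

By Stirling's formula, the logarithm of the right side is $g(q)\,n\log n+F(n'/n)\,n+o(n)$. Let $n\to\infty$ and then $D\to\infty$. The continuity of $F$ gives the upper bound in (6).

*Proof of the lower bounds.* We use McKay's formula [12]. If the degrees $d_i$ have even sum $M$ and maximum $\Delta$, with $\Delta^4=o(M)$, then they are realized by $e^{O(\Delta^2)}(M-1)!!/\prod_id_i!$ labeled graphs. Dividing by $n!$ gives the bound for regular graphs with $2\le k\le n^{1/10}$. For other $k$, that bound follows from $\mathcal N_n\ge1$.

In (ii), call a node a hub if its degree exceeds $n^{1/10}$. By norm convergence, the hubs have total degree $o(n/\log n)$. Take one realization of $q$, and let $V$ be its set of non-hubs of degree at least 2. Detach all the leaves attached to $V$, or all but one, and join them in pairs. Keep the other links that are not inside $V$.

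Now redraw the links inside $V$ in all ways that restore the degrees. The degrees to be realized inside $V$ have an even sum $M=n\kappa(q)-o(n/\log n)$, and none exceeds the original degree. Each unlabeled graph arises at most $\prod_{k\ge2}(nq_k)!$ times, because isomorphisms preserve degrees. If $M\ge\sqrt n$, the formulas of McKay and Stirling give the lower bound in (6); the Stirling errors are negligible since only $O(\sqrt n)$ distinct degrees occur. If $M<\sqrt n$, the right side of (6) is $o(n)$ and there is nothing to prove. ∎

We note that $g(p)=\bar k/2-1+p_0+p_1/2$. So under our moment condition, the microcanonical prefactor $\bar k/2-1$ conjectured in Ref. [3] is correct exactly when $p_0=p_1=0$.

### C. Canonical entropy

Let $\hat F(p)$ be the supremum of $\mathbb EF(Q)$ over random degree distributions $Q$ with $\mathbb EQ=p$. We first prove Theorem 1(a) with $\hat F$ in place of $\Phi$.

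*Upper bound.* Let $Q^{(n)}$ be the degree distribution of an SCM sample. Given $Q^{(n)}$, the sample is uniform. The degrees form an integer partition of twice the number of links, whose mean is $O(n)$. So the entropy of the random variable $Q^{(n)}$ is $O(\sqrt n)$, and

$$
S_U=\mathbb E\log\mathcal N_n(Q^{(n)})+O(\sqrt n).
$$

Since $\mathbb EQ^{(n)}=p^{(n)}$ converges in norm, the expected norm of the part of $Q^{(n)}$ above degree $D$ tends to zero as $D\to\infty$, uniformly in $n$. Hence the $Q^{(n)}$ are tight, and their norms are uniformly integrable.

By Skorokhod's representation, any subsequence has a further subsequence along which we may assume $Q^{(n)}\to Q$ almost surely in norm, with $\mathbb EQ=p$. Lemma 2, the linearity of $g$, and Fatou's lemma give

$$
\limsup\frac{S_U-g(p^{(n)})\,n\log n}{n}\le\mathbb EF(Q)\le\hat F(p). \tag{7}
$$

*Lower bound.* Take any $Q$ with mean $p$, and fix $D$ and $0<\varepsilon<1$. Let $u_D=\sum_{k\le D}Q_k$, and let $Q^D$ be $Q$ conditioned on $k\le D$. Round each $nQ_k^D$ down to a multiple of $2(D+1)$, and give the leftover nodes the most frequent degree. These degrees are realized by a disjoint union of regular graphs.

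Draw $Q$, and with probability $(1-\varepsilon)u_D$ output a uniform unlabeled graph with the rounded degrees. This supplies an expected fraction $(1-\varepsilon)p_k+O(1/n)$ of nodes of each degree $k\le D$ in the support of $p$, and no others. For large $n$, the deficits $\rho_k$ relative to $p_k^{(n)}$ are nonnegative, and they add up to the unused probability. Output a uniform $k$-regular graph with probability $\rho_k$.

This ensemble meets the constraints exactly. By Lemma 2, its entropy is at least

$$
g(p^{(n)})\,n\log n+n(1-\varepsilon)\,\mathbb E[u_DF(Q^D)]-Cn\|\rho\|-o(n).
$$

Let $n\to\infty$, and then $D\to\infty$ and $\varepsilon\to0$. Then $\|\rho\|\to0$, and the expectation tends to $\mathbb EF(Q)$ by dominated convergence. So the ratio in (7) converges to $\hat F(p)$, and *every limit $Q$ in (7) is a maximizer*.

### D. The two phases

For a probability distribution $q$ on $k\ge2$, direct calculation gives

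$$
F(q)=1+\max_{\theta>0}\sum_kq_k\log\frac{\phi_k(\theta)}{q_k}, \tag{8}
$$

with the maximum at $\theta=\kappa(q)$.

Let $Q$ have mean $p$, and put $u=\sum_{k\ge2}Q_k$. Let $\tilde Q$ and $\tilde p$ be $Q$ and $p$ conditioned on $k\ge2$. Define $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[u\,\cdot\,]/\tau$, so that $\tilde{\mathbb E}\tilde Q=\tilde p$. By (2),

$$
\mathbb EF(Q)=\tau\,\tilde{\mathbb E}F(\tilde Q)+\tau\,\tilde{\mathbb E}\big[g(\tilde Q)\log u\big]. \tag{9}
$$

Given $\mu$, write $f_k=\int\phi_k\,d\mu$ and $R_k(\theta)=\tilde p_k\phi_k(\theta)/f_k$. Take $\mu$ to be the law of $\Theta=\kappa(\tilde Q)$ under $\tilde{\mathbb E}$. Then (8) gives

$$
\tilde{\mathbb E}F(\tilde Q)=1+\sum_k\tilde p_k\log\frac{f_k}{\tilde p_k}-\tilde{\mathbb E}\sum_k\tilde Q_k\log\frac{\tilde Q_k}{R_k(\Theta)}. \tag{10}
$$

Since $\tilde{\mathbb E}\sum_kR_k(\Theta)=1$, the last expectation is a relative entropy and is nonnegative. The last term of (9) is nonpositive. Therefore $\hat F\le\Phi$.

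Conversely, take any $\mu$ and put $R=\sum_kR_k$. With probability $\tau$, draw $\theta$ from $R\,d\mu$ and set $Q_k=R_k(\theta)/R(\theta)$. Otherwise let $Q$ be $p$ conditioned on $k\le1$, for which $F=0$. Then $\mathbb EQ=p$. By (8), $\mathbb EF(Q)$ is at least the sum in (3) plus $\tau\int R\log R\,d\mu$, and this integral is nonnegative by Jensen's inequality. So $\hat F=\Phi$.

Using $Q=\tilde p$ in the first case instead gives $\Phi(p)\ge\tau F(\tilde p)$. By (2), this is the inequality in (3). Part (a) is proved.

Now let $Q$ be a maximizer. The relative entropy in (10) must vanish, so $\tilde Q_k=R_k(\Theta)$ almost surely on $\{u>0\}$. Thus $\tilde Q$ has the same support as $\tilde p$, and $g(\tilde Q)>0$. The last term of (9) must vanish too, which forces $u\in\{0,1\}$. Since $\mathbb Eu=\tau$, we have $\Pr(u=1)=\tau$.

If $u=0$, the nodes of degree at least 2 have total degree $o(n)$. All but $o(n)$ nodes then lie in components of size at most 2.

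If $u=1$, split $Q$ into $Q'_k=a_kQ_k$ and $Q''_k=(1-a_k)Q_k$, with $0\le a_k\le1$. Let $\bar a=\kappa(Q')/\kappa(Q)$, and let $H_2$ be the binary entropy. By concavity,

$$
F(Q)-F(Q')-F(Q'')=\frac{\kappa(Q)}2H_2(\bar a)-\sum_kQ_kH_2(a_k)\ge\sum_k\Big(\frac k2-1\Big)Q_kH_2(a_k).
$$

The inequality is strict unless the $a_k$ are equal on the support of $Q$. As $g(Q)>0$, the left side is positive unless $Q'=0$ or $Q''=0$.

A graph whose largest component misses more than $\delta n$ nodes splits into two unions of components, each with at least $\min(\delta,1/3)\,n$ nodes. Its degree counts can be split in $e^{o(n)}$ ways, and any sequence of such splits has a norm-convergent subsequence. By (6), these graphs form an exponentially small fraction of all the graphs with the given degrees. The two events in part (b) are disjoint for large $n$, so Theorem 1 follows. ∎

## IV. Local models

With degree correlations or subgraph counts among the statistics, we no longer have an explicit entropy. The scaling (2) nevertheless survives.

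**Theorem 2.** *Fix integers $r\ge1$ and $D\ge3$, and reals $0<s<1$ and $x>0$. Let $\mathcal E$ be the set of graphs in $\mathcal U_n$ with maximum degree at most $D$, excess at least $xn$, and no component with more than $sn$ nodes.*

*(a) Every tree-local model of range $r$ satisfies*

$$
P(\mathcal E)\le s^{xn}e^{o(n)}. \tag{11}
$$

*(b) Every local model of range $r$ satisfies (11) if $\mathcal E$ is restricted to graphs with at most $n/\log^4n$ cycles of length at most $2r+1$.*

*The $o(n)$ term does not depend on the weights.*

We cut the graphs in $\mathcal E$ into small pieces, and bound their total weight from above in terms of the numbers of pieces. The same expression, evaluated at other numbers of pieces, bounds $Z$ from below. We then rescale these numbers at random without changing their means.

Throughout, $L=\log^2n$ and $\varepsilon=(\log n)^{-1/2}$. A cycle is *short* if its length is at most $2r+1$, including loops and double links. Constants depend only on $r,D,s,x$.

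### A. Cutting graphs into pieces

Take $U\in\mathcal E$. Group its components into at most $2/s+1$ *classes* of at most $sn$ nodes each, by repeatedly merging two groups that both have at most $sn/2$ nodes. Color each node by its class and by $c_r$. There are boundedly many colors. Cutting a link leaves a port at each of its ends.

*Primary cuts.* Cut every core link that ends at a branch node. The resulting pieces are of three kinds:

- whole components with at most one cycle, which have no ports;
- *branch pieces*, consisting of a branch node with 3 to $D$ ports and its pendant trees;
- *path pieces*, consisting of a core path with a port at each end and its pendant trees.

*Secondary cuts.* In each piece with more than $L$ nodes, cut one link of its cycle if it has one. Root the resulting tree, and repeatedly cut off a minimal subtree with at least $L$ nodes. This leaves trees of size $O(L)$, with $O(n/L)$ ports in total.

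In each of these trees, take the smallest subtree containing all the nodes with ports. Cut every link of this subtree that ends at a node with a port or at a node of degree at least 3 in the subtree. There are at most twice as many such nodes as ports. So we have made $O(n/L)$ secondary cuts in all, and every piece now has $O(L)$ nodes and at most $D$ ports.

*Port types.* Flag each port as secondary, primary at a branch node, or primary at another node. The type of a port records the color and flag at its own end of the cut link, and then those at the other end. Conjugation swaps the two ends.

*The exceptional part.* In case (b), restore every cut link with an end within distance $2r$ of a short cycle. Then, in both cases, restore all links whose port types now occur fewer than $n/\log^4n$ times.

Let $X$ consist of the restored links, the pieces that meet them, and, in case (b), the pieces that meet short cycles. It is made of $O(n/\log^4n)$ pieces, so it has $O(n/\log^4n)$ ports and $O(n/\log^2n)$ nodes. Number its nodes and ports arbitrarily.

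From now on, "piece" means a piece outside $X$. A piece is *closed* if it has no ports, *special* if it has a secondary port, and *regular* otherwise. Regular pieces are intact branch or path pieces.

The *type* $t$ of a piece records its class, its number of nodes, and the multiset of its port types. There are $O(L)$ piece types. Let $h_t$ be the number of pieces of type $t$, and call $(X,h)$ the *profile* of $U$. There are $e^{o(n)}$ profiles, so it suffices to prove (11) for the graphs with one profile. We fix a profile whose graphs have positive total weight.

### B. An upper bound for the weight of a profile

For each type $t$, fix an ordered list of its port types. Let $\mathcal Q_t$ be the set of colored pieces of type $t$ that occur in graphs of $\mathcal E$, with their ports numbered in all ways that agree with the list. Pieces are taken up to isomorphisms that preserve colors and port numbers.

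Call a nonnegative integer vector $h'$, supported where $h$ is, *feasible* if the following hold for $X$ together with $h'_t$ pieces of each type $t$:

- there are exactly $n$ nodes, and wirings exist;
- every port type that occurs has at least $n/\log^5n$ ports;
- the special pieces have $O(n/\log^{3/2}n)$ ports.

In particular, $h$ is feasible.

For each type with ports, prepare $h'_t$ numbered slots. An *assembly* consists of a piece from $\mathcal Q_t$ in each slot, a multiset of $h'_t$ pieces from $\mathcal Q_t$ for each closed type, and a wiring of all the ports, including those of $X$. It is *good* if no wired link lies on a short cycle.

A good assembly is a simple graph. By the second fact in Section II, its colors are the true colors $c_r$. In case (a), its weight is therefore the product of a weight $w(X)$ and weights of the individual pieces.

The same holds in case (b). All short cycles of a good assembly lie in $X$, and no node within distance $2r$ of them has a port. So the nodes within distance $r$ of a short cycle have the same balls in every good assembly. Every other ball is a tree, and is determined by the color of its root. In both cases, the weights of the original graphs with profile $(X,h)$ factor in the same way.

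Let $W_t$ be the total weight of $\mathcal Q_t$. For closed $t$, let $H_t(y)$ be the total weight of the multisets of $y$ pieces from $\mathcal Q_t$. Let $\mathcal M(h')$ be the number of wirings. Let $\Gamma(h')$ be the group that permutes regular slots of equal type, and ports of equal type within a regular slot. Its order is $\prod_{t\text{ regular}}h'_t!\,\gamma_t^{h'_t}$, where $\gamma_t$ depends only on $t$. Define

$$
\Omega(h')=w(X)\,\frac{\mathcal M(h')}{|\Gamma(h')|}\prod_{t\text{ with ports}}W_t^{h'_t}\prod_{t\text{ closed}}H_t(h'_t). \tag{12}
$$

Choose one wiring from each orbit of $\Gamma(h)$. Every graph with profile $(X,h)$ comes from an assembly that uses one of these wirings. Lemma 1 applies with the regular slots as cells, because the flags never allow two ports of path pieces to be joined. Hence

$$
\text{total weight of the graphs with profile }(X,h)\ \le\ e^{o(n)}\,\Omega(h). \tag{13}
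$$

### C. A lower bound for the partition function

We next show that every feasible $h'$ satisfies

$$
Z\ge e^{-o(n)}\,\Omega(h'). \tag{14}
$$

*Enough wirings are good.* Fix the pieces, and wire them at random. A short cycle through $j\ge1$ wired links is specified by $j$ paths of bounded length between ports, each inside a piece or inside $X$. There are at most $(Cn)^j$ choices. By (4), the expected number of such cycles is polylog. Call a wired link *bad* if it lies on a short cycle. By Markov's inequality, at least half of the wirings have only polylog many bad links.

Given such a wiring and a bad link $uv$, choose a wired link $u'v'$ of the same type that is not bad and is at distance more than $2r+1$ from $uv$. It exists because degrees are bounded and the type has at least $n/\log^5n$ ports. Replace the two links by $uv'$ and $u'v$.

A short cycle through a new link would contain either a short path between $\{u,v\}$ and $\{u',v'\}$, or a short path from $u'$ to $v'$ that avoids the old link. Both are excluded, so the number of bad links drops. After polylog many steps the wiring is good, and each good wiring is reached from at most $n^{\text{polylog}}=e^{o(n)}$ wirings. So at least $e^{-o(n)}\mathcal M(h')$ wirings are good.

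*Few assemblies give the same graph.* Fix an unlabeled graph, and count the good assemblies that produce it.

First choose the classes of its components, up to isomorphism. There are at most $\varepsilon n$ components with more than $1/\varepsilon$ nodes, and the smaller ones have only $n^{o(1)}$ isomorphism types. So there are $e^{o(n)}$ choices.

Next, in a fixed copy of the colored graph, locate the numbered nodes and ports of $X$ and the numbered ports of the special slots. These are $o(n/\log n)$ items, so there are again $e^{o(n)}$ choices. They determine the special pieces.

Delete $X$ and the special pieces, keeping the half-links that led to them. Repeatedly delete nodes of degree at most 1, counting these half-links in the degree. What survives are the branch nodes of the branch pieces, the paths of the path pieces, and the cycles of the closed pieces. The remaining wired links are exactly the surviving links at nodes of surviving degree at least 3. So all the pieces and their types are determined.

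It remains to number the regular pieces and their ports, which can be done in at most $|\Gamma(h')|$ ways. Each graph thus comes from at most $e^{o(n)}|\Gamma(h')|$ good assemblies, and (14) follows.

### D. Rescaling the classes

We now construct a random feasible $h'$ with $\mathbb Eh'=h$ exactly.

Define the *charge* of a set of ports by recording the difference between the numbers of ports for each pair of distinct conjugate types, and the parity of the number of ports for each self-conjugate type. Wirings exist exactly when the total charge is zero.

Within each class, the pieces and the individual ports of $X$ have total charge zero, and their charges belong to a fixed finite set. By Dickson's lemma, any set of pairwise incomparable vectors in $\mathbb N^d$ is finite. So the minimal nonempty collections of zero charge have bounded size. Partition each class into such collections, called *packets*.

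The *kind* of a packet that contains no port of $X$ is the multiset of its piece types. There are polylog many kinds. Call such a packet *movable* if its kind occurs at least $\sqrt n$ times. Only $O(n/\log^4n)$ pieces are outside movable packets, and they contain $o(n)$ nodes.

Let $n_j\le sn$ be the number of nodes in the movable packets of class $j$. Call the class *large* if $n_j\ge\varepsilon n$, and let $n_*=n-o(n)$ be the sum of $n_j$ over the large classes. Choose a large class $I$, with $\Pr(I=j)=n_j/n_*$. For large classes put

$$
\lambda_j=\varepsilon+(1-\varepsilon)\frac{n_*}{n_j}\mathbf 1\{I=j\},
$$

and for the other classes put $\lambda_j=1$. Then $\mathbb E\lambda_j=1$, $\varepsilon\le\lambda_j\le1/\varepsilon$, and $\sum_j\lambda_jn_j=\sum_jn_j$. For large classes,

$$
\mathbb E[\lambda_j\log\lambda_j]\ge(1-\varepsilon)\log\frac{(1-\varepsilon)n_*}{n_j}+\varepsilon\log\varepsilon\ge\log\frac1s-o(1). \tag{15}
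$$

We multiply the number of movable packets of each kind in class $j$ by $\lambda_j$, and round as follows. Single out one movable kind, whose packets have $b$ nodes. For every other kind, round the change in its count to an adjacent multiple of $b$, at random and without bias. Then set the count of the singled-out kind so that the total number of nodes is $n$.

This last count is an integer and is also unbiased, and all rounding errors are polylog. Packets have zero charge, and $\varepsilon\le\lambda_j\le1/\varepsilon$. So the resulting $h'$ is feasible, and $\mathbb Eh'=h$.

Let $m'_\nu$ be the number of wired links formed by the conjugate pair of port types $\nu$. It is an affine function of $h'$. Stirling's formula turns (12) into

$$
\log\Omega(h')=A(h')+\sum_\nu m'_\nu\log m'_\nu-\sum_{t\text{ regular}}h'_t\log h'_t+\sum_{t\text{ closed}}\log H_t(h'_t)+o(n), \tag{16}
$$

where $A$ is affine and the error does not depend on the weights. We compare the expectation of each term with its value at $h$.

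*The affine term.* We have $\mathbb EA(h')=A(h)$, however large the coefficients are.

*The two middle sums.* Ignoring $X$, the immovable pieces, and the rounding changes their arguments by $O(n/\log^4n)$ in total, and so changes the sums by $o(n)$. Each remaining argument belongs to a single class $j$ and is multiplied by $\lambda_j$. Since

$$
\mathbb E[\lambda_jy\log(\lambda_jy)]=y\log y+y\,\mathbb E[\lambda_j\log\lambda_j],
$$

the expected increase is $\sum_j\chi_j\,\mathbb E[\lambda_j\log\lambda_j]+o(n)$. Here $\chi_j$ is half the number of ports minus the number of regular pieces, counted in the movable packets of class $j$.

Every piece contributes a nonnegative amount to $\chi_j$, and a branch piece with $d$ ports contributes $d/2-1$. All but $o(n)$ branch nodes lie in regular pieces of movable packets of large classes. So the sum of $\chi_j$ over the large classes is at least $xn-o(n)$. By (15), the expected increase is at least $xn\log(1/s)-o(n)$.

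*Closed types with at most $1/\varepsilon$ nodes.* Here $|\mathcal Q_t|=n^{o(1)}$. If $w_*$ is the largest weight in $\mathcal Q_t$, then for $y\le n$,

$$
w_*^y\le H_t(y)\le(n+1)^{|\mathcal Q_t|}\,w_*^y. \tag{17}
$$

So these terms are affine up to a total error $o(n)$.

*Larger closed types.* Let $w_i$ be the weights in $\mathcal Q_t$, and let $\xi_i$ be independent exponential variables of mean 1. Expanding the power shows that

$$
y!\,H_t(y)=\mathbb E\Big(\sum_iw_i\xi_i\Big)^y.
$$

Moments are log-convex in $y$, so Jensen's inequality gives

$$
\mathbb E\log H_t(h'_t)\ge\log H_t(h_t)-\big(\mathbb E\log h'_t!-\log h_t!\big).
$$

There are at most $\varepsilon n$ pieces of these types, and $\mathbb E[\lambda_j\log\lambda_j]\le\log(1/\varepsilon)$. By the calculation used for the middle sums, the total loss is at most $\varepsilon n\log(1/\varepsilon)+o(n)=o(n)$.

Combining these estimates with (14), we obtain

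$$
\log Z\ge\mathbb E\log\Omega(h')-o(n)\ge\log\Omega(h)+xn\log\frac1s-o(n).
$$

Together with (13), this proves Theorem 2. ∎

The step that fails for labeled graphs is (17). There, $y$ small components come with a factor $1/y!$, and the resulting loss can outweigh the gain from the excess.

### E. Tightness

**Theorem 3.** *(a) For every $0<s<1$ and $x>0$, there are tree-local models of range 1 with $P(\mathcal E)=s^{xn}e^{o(n)}$, where $D=\lceil2+2x/s\rceil$.*

*(b) Along an infinite sequence of $n$, there are tree-local models of range 2, with maximum degree at most $\log_2n+1$, that have the following property. With probability tending to 1, the sample consists of isolated nodes and one component with $2n/3+O(1)$ nodes and excess $n/6+o(n)$.*

*Proof.* (a) Let $\theta=2+2x/s$, and let $q^*$ be the distribution on $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ with mean $\theta$. Give weight 1 to isolated nodes, weight $n^{1-k/2}q_k^*/[e\,\phi_k(\theta)]$ to nodes of degree $k$ in the support of $q^*$, and weight 0 to all other nodes.

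Consider the graphs with $un$ nonisolated nodes whose degree distribution is $q$. By (2), (6), and (8), their total weight is $e^{n\psi+o(n)}$, where

$$
\psi=g(q)\,u\log u+u\sum_kq_k\log\frac{q^*_k\,\phi_k(\kappa(q))}{q_k\,\phi_k(\theta)}.
$$

The error is uniform by compactness. Put $z^2=\kappa(q)/\theta$. By Jensen's inequality, the sum is at most

$$
\log\sum_kq_k^*z^k-\frac\theta2(z^2-1)\le\theta(z-1)-\frac\theta2(z^2-1)\le0.
$$

The first step uses that $q^*$ is the law of a sum of independent Bernoulli variables. There are polynomially many choices of $u$ and $q$, so $Z\le e^{o(n)}$.

At $q=q^*$ and $u=s$ we have $\psi=x\log s$. Rounding the degree counts down gives graphs with at most $sn$ nonisolated nodes and excess at least $xn-O(1)$. Replacing $O(1)$ isolated nodes by copies of the complete graph $K_{D+1}$ puts these graphs in $\mathcal E$, at a polynomial cost in weight. So $P(\mathcal E)\ge s^{xn}e^{-o(n)}$, which matches (11).

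(b) Let $J$ be large, and say that a node of degree $j+3$ has height $j$, for $0\le j\le J$. Give weight 1 to the following nodes, and weight 0 to all others:

- isolated nodes, and leaves attached to nodes of positive height;
- nodes of height 0 with one neighbor of height 1 and two of height 0;
- nodes of height $0<j<J$ with one neighbor of height $j+1$, two of height $j-1$, and $j$ leaves;
- nodes of height $J$ with two neighbors of height $J-1$ and $J+1$ leaves.

These rules depend only on $c_2$. An allowed graph with $a$ nodes of height $J$ has $2^{J-j}a$ nodes of height $j$. It therefore has $aN$ nonisolated nodes, where $N=2^{J+2}-J-2$.

Take $n=\lceil3N/2\rceil$, so that $a\le1$ and $J+3\le\log_2n+1$. Only the empty graph has $a=0$. If $a=1$, the nonisolated nodes form one component, of excess $2^J-1$. The number of such graphs tends to infinity, because the nodes of height 0 may form any union of cycles. All allowed graphs are equally likely, so the claim follows. ∎

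## V. Conclusions

We asked whether unlabeled canonical models can produce a giant component that is rich in cycles and yet misses a finite fraction of the nodes. For tree-local models with bounded degrees they cannot, and the best probability they can achieve is $s^{xn+o(n)}$. The same bound holds for all local models on bounded-degree graphs with few short cycles. For the SCM with even $n$, the all-or-nothing behavior extends to power laws with $\gamma>2$.

These results limit the program of Ref. [3] in a specific way. In the classes above, a partial giant component of linear excess is sustained by the entropy of the labels, and no tuning of the soft constraints replaces that entropy. Hard global constraints are not subject to this limitation, since one can simply fix the number of isolated nodes. Accordingly, the two kinds of ensembles are not equivalent. By (3) and (6), when $p^{(n)}$ is realizable by a graph, the canonical CM entropy exceeds the microcanonical one by at least $g(p)\,n\log(1/\tau)-o(n)$.

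Two cases remain open. Theorem 2(b) does not cover strongly clustered networks, whose number of short cycles is proportional to $n$. And for models with degree correlations, we do not know how fast the maximum degree may grow before (11) fails. Theorems 2 and 3 place this threshold between constant and logarithmic growth.
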